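\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\begin{document}
\title{\bf Sharp iteration counts of the EPSS method with pattern-preserving splittings for a singular saddle point problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\rule{\textwidth}{0.02in}\\
{\bf Abstract.} In (M. Masoudi, D.K. Salkuyeh, Semi-convergence of the EPSS method for singular generalized saddle point problems, arXiv:1911.10757, 2019) a sufficient condition was given for the semi-convergence of the EPSS method, in which the constraint matrix is divided between two half-steps. We study how fast this method can be when both half-steps are cheap to solve. We take the singular network problem on the $N\times N$ grid and allow all positive diagonal shifts, all relaxation parameters in the nonexpansive range, and all real splittings that create no new nonzero entries and whose half-steps have treewidth at most $w\le N/6$. Under the condition of Masoudi and Salkuyeh, the least number of steps that halves every error, in the natural seminorm of the method, is of order exactly $N/\sqrt{w}$. Without the condition it is at least of order $N/w$, and a relaxed iteration attains this order for $w\le N^{1/3}$. In that range the condition therefore costs a factor of order $\sqrt{w}$. The assumption on the nonzero entries cannot be removed from the second bound: without it, treewidth three and $O(N^{3/4})$ relaxed steps are possible.\\[-3mm]

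\noindent\rule{\textwidth}{0.02in}

\section{Introduction}
Consider the consistent saddle point problem
\begin{equation}\label{saddle}
\cA u=\begin{bmatrix} I & B^T\\ -B & 0\end{bmatrix}u=b,
\end{equation}
where $B\in\mathbb{R}^{m\times n}$ is the vertex-edge incidence matrix of the $N\times N$ grid graph with any orientation of its edges. Thus $m=N^2$ and $n=2N(N-1)$, and we assume $N\ge6$. The unknowns are the currents and the potentials of an electric network in which no node is grounded. Equivalently, \eqref{saddle} is the discrete Neumann problem in mixed form (see \cite{BGL}). The matrix $B$ has rank $m-1$, so $\cA$ is singular.

Many splitting methods apply to such problems, among them the Hermitian and skew-Hermitian splitting (HSS) method \cite{BGN,BG}, the positive-definite and skew-Hermitian splitting (PSS) method \cite{BGLY} and the shift-splitting method \cite{CDN}. Masoudi and Salkuyeh \cite{MS1} unified them in the extended PSS (EPSS) method. It uses two shift matrices $P_\alpha$, $P_\beta$ and an arbitrary splitting $B=B_P+B_S$, with $B_P$ treated implicitly in the first half-step and $B_S$ in the second. In \cite[Corollary 1]{MS2} they gave four sufficient conditions for semi-convergence. For \eqref{saddle} the weakest of them reads
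\begin{equation}\label{MS}
r^*\left(P_\beta-B_SP_\alpha^{-1}B_P^T\right)r\neq0\qquad\text{for all } 0\ne r\in\mathbb{C}^m .
\end{equation}
No rate is given in \cite{MS2}. Moreover, all special cases listed there have $B_P=0$ or $B_S=0$, so that one half-step has the connectivity of the whole grid. A proper splitting of $B$ can make both half-steps cheap, and it is natural to ask how many steps one then has to pay.

Rates are known for several particular splittings. Benzi et al.\ \cite{BGG} optimized the HSS method for the Poisson equation in saddle point form. Splitting by coordinate directions goes back to Peaceman and Rachford \cite{PR}, whose method needs order $N$ steps with the best fixed parameter; Benzi and Guo \cite{BGuo} applied this idea to saddle point problems. Splitting by nonoverlapping subdomains leads to Robin methods, whose optimized convergence factor is $1-O(h^{1/2})$ for mesh size $h$ and a fixed decomposition \cite{Gander,QX}. Chen et al.\ \cite{CXZ} improved this by using relaxation and different parameters in the two half-steps, the second of which the EPSS method does not allow. Mathew et al.\ \cite{MPRW} split parabolic problems by a partition of unity. M\"ollenhoff et al.\ \cite{MYWC} compared partitions of the edges of a graph into forests through a condition number that arises in proximal algorithms. We are not aware of an earlier lower bound on the iteration count that covers all splittings of a given cost.

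In this article we prove such bounds for real splittings that preserve the sparsity pattern, with positive diagonal shifts as in the experiments of \cite{MS2}. The cost of a half-step is measured by the treewidth $w\le N/6$ of its matrix. Theorem \ref{lower} shows that halving the error takes at least order $N/\sqrt{w}$ steps under \eqref{MS}, and at least order $N/w$ steps in general. These bounds do not follow from a finite speed of propagation, since a half-step of treewidth one can already couple all potentials through a spanning tree. In the natural seminorm of the method, the first bound is attained by the unrelaxed EPSS iteration (Theorem \ref{strips}), and the second by a relaxed iteration when $w\le N^{1/3}$ (Theorem \ref{overlap}). The splittings in these two examples are modelled on the Robin methods and on \cite{MPRW}, respectively. Theorem \ref{fill} shows that a splitting with new nonzero entries can beat both bounds.

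We use the following notation. The vector of ones is $\one$, the Moore--Penrose inverse of $B$ is $B^\dagger$, and $[x;y]=[x^T,y^T]^T$. The null spaces of $\cA$ and $\cA^T$ are spanned by $o=[0;\one]$. The Euclidean norm is $\|\cdot\|$, and $\|B\|^2\le 8$. For a symmetric positive definite (SPD) matrix $Q$ we put $\|y\|_Q^2=y^TQy$, and we write $\|\cdot\|_\beta$ and $\|\cdot\|_{1/\beta}$ when $Q=P_\beta$ and $Q=P_\beta^{-1}$. The relation $a\lesssim a'$ means $a\le ca'$ with an absolute constant $c$, and $a\asymp a'$ means $a\lesssim a'\lesssim a$. The vertices of the grid are the pairs $(i,j)\in\{1,\dots,N\}^2$, and those with a fixed $i$ form the $i$th grid column.

\section{Lower bounds for the EPSS iteration method}

We begin by recalling the method. For a real splitting $B=B_P+B_S$ let
\[
\cP=\begin{bmatrix} I&B_P^T\\-B_P&0\end{bmatrix},\qquad
\cS=\begin{bmatrix} 0&B_S^T\\-B_S&0\end{bmatrix},\qquad
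\Sigma=\begin{bmatrix}P_\alpha&0\\0&P_\beta\end{bmatrix}.
\]
Here $P_\alpha=\diag(\alpha_e)$ and $P_\beta=\diag(\beta_v)$, with an arbitrary positive number for each edge $e$ and each vertex $v$. For $0<\omega\le2$ we consider
\begin{equation}\label{iter}
\begin{cases}
(\Sigma+\cP)u^{k+\frac12}=(\Sigma-\cS)u^k+b,\\
(\Sigma+\cS)\hat u^{k+1}=(\Sigma-\cP)u^{k+\frac12}+b,\\
u^{k+1}=(1-\frac\omega2)u^k+\frac\omega2\hat u^{k+1}.
\end{cases}
\end{equation}
The iteration matrix is $\Gamma=I-\omega\mathfrak{P}^{-1}\cA$, where $\mathfrak{P}=(\Sigma+\cP)\Sigma^{-1}(\Sigma+\cS)$ is the EPSS preconditioner. The choice $\omega=2$ is the method of \cite{MS1,MS2}, and $\omega<2$ is the relaxation considered in \cite{BG} and \cite[(3.12)]{MS3}.

\begin{definition}
The splitting is pattern-preserving if $B_S$, and hence $B_P$, vanishes wherever $B$ does. In this case there are real weights $\theta_{ve}$, one for each edge $e$ and endpoint $v$ of $e$, such that
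\[
(B_S)_{ve}=\theta_{ve}B_{ve},\qquad (B_P)_{ve}=(1-\theta_{ve})B_{ve}.
\]
The width of any splitting is the larger of the treewidths of the graphs of $\Sigma+\cP$ and $\Sigma+\cS$.
\end{definition}

The weights need not lie in $[0,1]$. The general EPSS method also splits off skew-symmetric parts of the diagonal blocks, but for \eqref{saddle} these vanish in every real splitting without new nonzero entries. The graph of $\Sigma+\cS$ has a node for each vertex and each edge of the grid, and joins $v$ to $e$ when $(B_S)_{ve}\ne0$. Width at most $w$ means that each half-step has an ordering in which symbolic Gaussian elimination produces at most $w$ off-diagonal entries per column of the lower triangular factor.

We use the following standard facts \cite{Bod}. The $k\times l$ grid with $k\le l$ and $l\ge2$ has treewidth $k$. The treewidth of a graph is the maximum over its components and does not increase on passing to a minor. Deleting a vertex lowers it by at most one. If it is positive, it is unchanged by subdividing edges or attaching pendant nodes.

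The errors are denoted by
\[
z_k=u^k-u=[x_k;y_k],\qquad h_k=u^{k+\frac12}-u=[\xi_k;\eta_k],
\]
where $u$ is a solution of \eqref{saddle}. To measure them, we introduce the SPD matrix
\begin{gather}
G=(\Sigma-\cS)\Sigma^{-1}(\Sigma+\cS)=(\Sigma+\cS)\Sigma^{-1}(\Sigma-\cS)=\diag(G_1,G_2),\label{G}\\
G_1=P_\alpha+B_S^TP_\beta^{-1}B_S,\qquad G_2=P_\beta+B_SP_\alpha^{-1}B_S^T,\nonumber
\end{gather}
and, for $z=[x;y]$, the seminorms
\[
|z|_G=\min_{c\in\mathbb{R}}\|z-co\|_G,\qquad |z|_E=\left(\|x\|^2+\|B^Ty\|^2\right)^{1/2}.
\]
Both vanish exactly on the null space of $\cA$. The first is the natural seminorm of the method; it corresponds to the norm used for the HSS method in \cite{BGN}. The second is the energy seminorm, which does not depend on the method.

\begin{definition}
The number $T_G$ is the least $K\ge1$ such that $|z_K|_G\le\frac12|z_0|_G$ for all $z_0$. The number $T_E$ is the least $K\ge1$ such that $\max\{|z_k|_E,|h_k|_E\}\le\frac12|z_0|_E$ for all $k\ge K$ and all $z_0$. If there is no such $K$, the value is $\infty$.
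\end{definition}

We call $z_0$ \emph{normalized} if $o^TGz_0=0$. This can always be arranged by the choice of $u$, and then $|z_0|_G=\|z_0\|_G$.

\begin{lemma}\label{energy}
For any real splitting, let $d_k=\mathfrak{P}^{-1}\cA z_k$, so that $z_{k+1}=z_k-\omega d_k$. Then
\begin{gather}
(\Sigma+\cP)(z_k-h_k)=\cA z_k,\qquad \Sigma(z_k-h_k)=(\Sigma+\cS)d_k,\qquad Gd_k=\cA h_k,\label{id}\\
\|z_k\|_G^2-\|z_{k+1}\|_G^2=2\omega\|\xi_k\|^2+\omega(2-\omega)\|d_k\|_G^2,\label{diss}\\
\|z_k\|_G^2=\|h_k\|_\Sigma^2+2\|\xi_k\|^2+\|\cP h_k\|_{\Sigma^{-1}}^2 .\label{half}
\end{gather}
If $z_0$ is normalized, then so is every $z_k$.
\end{lemma}
\begin{proof}
The first line of \eqref{iter} gives $(\Sigma+\cP)h_k=(\Sigma-\cS)z_k$. This is the first identity in \eqref{id}, and taking $\Sigma^{-1}$-norms gives \eqref{half}. The second identity follows from the first and the definition of $\mathfrak{P}$. Together they yield
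\[
\cA h_k=(\Sigma+\cP-\cA)(z_k-h_k)=(\Sigma-\cS)\Sigma^{-1}(\Sigma+\cS)d_k=Gd_k .
\]
The matrix $G\Sigma^{-1}\cS=\cS-\cS\Sigma^{-1}\cS\Sigma^{-1}\cS$ is skew-symmetric, and $h_k=z_k-d_k-\Sigma^{-1}\cS d_k$. Therefore
\[
\|\xi_k\|^2=h_k^T\cA h_k=d_k^TGh_k=d_k^TGz_k-\|d_k\|_G^2 .
\]
Expanding $\|z_k-\omega d_k\|_G^2$ now gives \eqref{diss}. Finally, $o^TGd_k=o^T\cA h_k=0$.
\end{proof}

In particular, if $T_G<\infty$, then the method is semi-convergent and its pseudo-spectral radius is at most $2^{-1/T_G}$. The next lemma bounds both iteration counts from below by
\[
g=\max\left\{|z|_G^2:\ z=[f;y],\ Bf=0,\ |z|_E=1\right\}.
\]

\begin{lemma}\label{slow}
For any real splitting and $0<\omega\le2$, we have $\min\{T_G,T_E\}\ge g/4$.
\end{lemma}
\begin{proof}
Let $z_0=[f;y]$ be a normalized maximizer. Since $Bf=0$, we have $\|f-B^Ty\|=|z_0|_E=1$, and \eqref{id} gives
\begin{equation}\label{drift}
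z_0^TG(z_k-z_{k+1})=\omega z_0^T\cA h_k=\omega(f-B^Ty)^T\xi_k\le\omega\|\xi_k\| .
\end{equation}
By \eqref{diss}, $\sum_k\|\xi_k\|^2\le g/(2\omega)$. So for every $K$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{head}
\omega\sum_{k<K}\|\xi_k\|\le\sqrt{\omega Kg/2}\le\sqrt{Kg}.
\end{equation}
Suppose that $K=T_G$ is finite. Then $z_0^TGz_K\le g/2$. Summing \eqref{drift} over $k<K$ we get $g/2\le\sqrt{Kg}$, that is, $g\le4K$.

Suppose that $K=T_E$ is finite. Applying the definition repeatedly, we see that $|z_k|_E$ and $|h_k|_E$ are at most $2^{-\lfloor k/K\rfloor}$ for $k\ge K$. Hence $\sum_{k\ge K}\|\xi_k\|\le K$, and the normalized vectors $z_k$ tend to zero. Summing \eqref{drift} over all $k$ and using \eqref{head}, we get $g\le\sqrt{Kg}+2K$. This again gives $g\le4K$.
\end{proof}

In the rest of this section the splitting is pattern-preserving. We show that a small $g$ forces the weights to vary slowly, whereas a small width forces them to pass often between $0$ and $1$. For a vertex $v$ and an edge $e=vv'$ put
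\[
\osc_v=\max_{e'\ni v}\theta_{ve'}-\min_{e'\ni v}\theta_{ve'},\qquad j_e=|\theta_{ve}-\theta_{v'e}| .
\]

\begin{lemma}\label{local}
We have $\alpha_e\le4g$ and $\osc_v^2\le16g\beta_v$ for all $e$ and $v$. Moreover, there is a subgrid $\Omega$, formed by $M=\lfloor N/3\rfloor$ consecutive grid columns, such that
\begin{equation}\label{mass}
\sum_{v\in\Omega}\beta_v+\sum_{e\subset\Omega}\frac{j_e^2}{\alpha_e}\le12g .
\end{equation}
\end{lemma}
\begin{proof}
Let $f$ be the unit circulation around one square of the grid. Then $Bf=0$ and $\|f\|^2=4$, so $f^TG_1f\le4g$. If $e$ and $e'$ are the two edges of the square at a corner $v$, then $(B_Sf)_v=\pm(\theta_{ve}-\theta_{ve'})$. Hence
\[
\alpha_e\le4g,\qquad |\theta_{ve}-\theta_{ve'}|\le2\sqrt{g\beta_v}.
\]
Two edges at $v$ either lie on a common square or each share a square with a third edge at $v$. Therefore $\osc_v\le4\sqrt{g\beta_v}$.

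Next let $y$ be $0$ on the first $M$ grid columns, $1$ on the last $M$, and linear in the column index in between. Then $\|B^Ty\|^2=N/(N-2M+1)\le3$, so $\|y-c\one\|_{G_2}^2\le3g$ for some $c$. On one of the two groups of columns, which we call $\Omega$, the vector $y-c\one$ equals a constant $\tau$ with $|\tau|\ge\frac12$. For $e\subset\Omega$ the $e$th entry of $B_S^T(y-c\one)$ is $\pm\tau j_e$. Keeping only the terms of $\|y-c\one\|_{G_2}^2$ that belong to $\Omega$ gives \eqref{mass}.
\end{proof}

For $0<t<1$, let $V_t$ be the set of vertices $v\in\Omega$ with $\min_e\theta_{ve}\le t\le\max_e\theta_{ve}$. Let $E_t$ be the set of edges $e=vv'\subset\Omega$ for which $t$ lies in the closed interval with ends $\theta_{ve}$ and $\theta_{v'e}$. Let $X_t$ consist of $V_t$ and one chosen endpoint of each edge in $E_t$.

\begin{lemma}\label{cut}
If the width is at most $w$, where $1\le w\le N/6$ is an integer, then $|X_t|\ge N^2/(32w)$ for all $0<t<1$.
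\end{lemma}
\begin{proof}
At a vertex of $\Omega\setminus X_t$ all weights lie strictly on one side of $t$. The side is the same for adjacent vertices of $\Omega\setminus X_t$, because the edge between them is not in $E_t$. So in each component of $\Omega\setminus X_t$ either no weight is $0$ or no weight is $1$. The component, with each edge subdivided, is then a subgraph of the graph of $\Sigma+\cS$ or of $\Sigma+\cP$. Hence $\Omega\setminus X_t$ has treewidth at most $w$.

A $2w\times2w$ subgrid of $\Omega$ has treewidth $2w$, so it contains at least $w$ vertices of $X_t$. The number of disjoint subgrids of this size in $\Omega$ is at least
\[
\left\lfloor\frac N{6w}\right\rfloor\left\lfloor\frac N{2w}\right\rfloor\ge\frac N{12w}\cdot\frac{3N}{8w}=\frac{N^2}{32w^2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{lower}
Let $1\le w\le N/6$ be an integer. For every real pattern-preserving splitting of width at most $w$, all positive diagonal shifts and every $0<\omega\le2$, we have
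\begin{equation}\label{low1}
\min\{T_G,T_E\}\ge\frac{N}{1800\,w}.
\end{equation}
If in addition \eqref{MS} holds, then
\begin{equation}\label{low2}
\min\{T_G,T_E\}\ge\frac{N}{1300\sqrt w}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{local},
\[
\sum_{v\in\Omega}\osc_v^2+\sum_{e\subset\Omega}j_e^2\le16g\left(\sum_{v\in\Omega}\beta_v+\sum_{e\subset\Omega}\frac{j_e^2}{\alpha_e}\right)\le192g^2 .
\]
The subgrid $\Omega$ has at most $3MN\le N^2$ vertices and edges in total. Lemma \ref{cut} and the Cauchy--Schwarz inequality give
\[
\frac{N^2}{32w}\le\int_0^1\left(|V_t|+|E_t|\right)dt\le\sum_{v\in\Omega}\osc_v+\sum_{e\subset\Omega}j_e\le\sqrt{192}\,Ng .
\]
So $g\ge N/(444w)$, and \eqref{low1} follows from Lemma \ref{slow}.

Now assume \eqref{MS}. Since $B_P^T\one=-B_S^T\one$, the form in \eqref{MS} equals $\one^TG_2\one>0$ at $r=\one$. It has no zero on the connected set $\mathbb{R}^m\setminus\{0\}$, so it is positive there. Taking coordinate vectors we obtain
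\begin{equation}\label{well}
\beta_v>\sum_{e\ni v}\frac{\theta_{ve}(1-\theta_{ve})}{\alpha_e}\qquad\text{for all } v .
\end{equation}
Thus weights near $\frac12$ contribute to the first sum in \eqref{mass}, and jumps across $\frac12$ contribute to the second. As in the theory of phase transitions \cite{Modica}, the two sums together control the size of the interface. To make this precise, let
\[
V'=\left\{v\in\Omega:\ \beta_v\ge\tfrac1{256g}\right\},\qquad E'=\left\{e\subset\Omega:\ j_e\ge\tfrac18\right\}.
\]
Each element of these sets contributes at least $1/(256g)$ to \eqref{mass}. Hence $|V'|+|E'|\le3072g^2$.

We claim that a vertex $v\in\Omega$ with some weight in $[\frac38,\frac58]$ belongs to $V'$. If $\osc_v\ge\frac14$, this follows from $\osc_v^2\le16g\beta_v$. Otherwise all weights at $v$ lie in $[\frac18,\frac78]$, and \eqref{well} together with $\alpha_e\le4g$ gives $\beta_v>7/(256g)$. The same two cases show that $V_{1/2}\subseteq V'$. By the claim, both endpoints of an edge in $E_{1/2}\setminus E'$ lie in $V'$ as well. Therefore
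\[
\frac{N^2}{32w}\le|X_{1/2}|\le|V'|+|E'|\le3072g^2 .
\]
So $g\ge N/(314\sqrt w)$, and Lemma \ref{slow} gives \eqref{low2}.
\end{proof}

\section{Examples}

In this section we construct splittings that attain the orders in Theorem \ref{lower}, and then one that shows the role of the sparsity pattern. By \eqref{diss}, $\|z_k\|_G$ is nonincreasing. Hence, to prove $T_G\lesssim R$ for some $R\ge1$, it is enough to show that
\begin{equation}\label{goal}
\sum_{k\ge0}\|z_k\|_G^2\lesssim R\qquad\text{whenever $z_0$ is normalized and }\|z_0\|_G=1 .
\end{equation}
We do this by summation by parts in $k$, a discrete form of the multiplier method for damped waves \cite{Kom}. We need the following Poincar\'e inequalities.

\begin{lemma}\label{poin}
\begin{enumerate}
\item If $y\perp\one$, then $\|y\|^2\le\frac14N^2\|B^Ty\|^2$.
\item Let $1\le\ell\le N$ be an integer, and let $Z$ be a union of grid columns, at most $s$ of whose indices lie among any $2\ell$ consecutive integers. If $y\perp\one$, then $\sum_{v\in Z}y_v^2\le 3sN^2\ell^{-1}\|B^Ty\|^2$.
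\item Let $Q$ be SPD with $\|y\|_Q^2\le\gamma\|B^Ty\|^2$ for all $y\perp\one$. If $\one^TQ\eta=0$, then $q=B^\dagger Q\eta$ satisfies $Bq=Q\eta$ and $\|q\|^2\le\gamma\|\eta\|_Q^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The least positive eigenvalue of $BB^T$ is $4\sin^2(\pi/(2N))\ge4/N^2$, which proves part 1. For part 2, choose for each $v\in Z$ a path $I_v$ of $\ell$ vertices in the grid row of $v$ that contains $v$. Comparing $y_v$ with each value on the path and averaging, we get
\[
y_v^2\le\frac2\ell\sum_{v'\in I_v}y_{v'}^2+2\ell\sum_{e\subset I_v}(B^Ty)_e^2 .
\]
A vertex or an edge lies on at most $s$ of these paths. Summing over $v$ and using part 1 proves part 2. For part 3, the range of $B$ is $\one^\perp$, so $Bq=Q\eta$. Also $q=B^Ty$ for some $y\perp\one$. Hence $\|q\|^2=y^TQ\eta\le\sqrt\gamma\,\|q\|\,\|\eta\|_Q$.
\end{proof}

\begin{theorem}\label{strips}
For every integer $1\le w\le N$ there are a pattern-preserving splitting of width at most $w$ and positive diagonal shifts such that \eqref{MS} holds and the unrelaxed EPSS method $(\omega=2)$ has $T_G\lesssim N/\sqrt w$.
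\end{theorem}
\begin{proof}
Let $F$ be the set of edges between grid columns $iw$ and $iw+1$ for $i\ge1$, and let $Z$ be the set of their endpoints. Put $\theta_{ve}=0$ for $e\in F$ and $\theta_{ve}=1$ otherwise. The graph of $\Sigma+\cP$ is a forest. Apart from isolated nodes, the graph of $\Sigma+\cS$ consists of subdivided strips of at most $w$ grid columns. So the width is at most $w$. We set
\[
R=\frac N{\sqrt w},\qquad P_\alpha=RI,\qquad
\beta_v=\begin{cases}1/R,&v\in Z,\\ 1/(Rw),&v\notin Z.\end{cases}
\]
Since $B_SB_P^T=0$, condition \eqref{MS} holds. Lemma \ref{poin}, with $\ell=w$ and $s=4$, gives
\begin{equation}\label{pb}
\|y\|_\beta^2\lesssim R\|B^Ty\|^2\qquad\text{for } y\perp\one .
\end{equation}

Let $z_0$ be as in \eqref{goal}. By \eqref{diss} we have $\sum_k\|\xi_k\|^2\le\frac14$. The nonzero rows of $B_P$ belong to $Z$, so $P_\beta^{-1}B_P=RB_P$ and $\|B_P^T\eta\|^2\le8R\|\eta\|_\beta^2$. Hence \eqref{half} gives
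\begin{equation}\label{equiv}
R\|\xi_k\|^2+\|\eta_k\|_\beta^2\le1,\qquad \|z_k\|_G^2\lesssim R\|\xi_k\|^2+\|\eta_k\|_\beta^2 .
\end{equation}
It remains to prove that $\sum_k\|\eta_k\|_\beta^2\lesssim R$.

For a sequence $a_k$ write $a^\pm=a_{k+1}\pm a_k$, omitting the index $k$. For two vector sequences we have
\begin{equation}\label{parts}
(a^+)^Tc^-+(a^-)^Tc^+=2(a^Tc)^- .
\end{equation}
By \eqref{iter} and \eqref{G},
\[
(\Sigma+\cS)\Sigma^{-1}(\Sigma+\cP)h_{k+1}=Gz_{k+1}=(\Sigma-\cS)\Sigma^{-1}(\Sigma-\cP)h_k,
\]
that is, $(\Sigma+\cS\Sigma^{-1}\cP)h^-+\cA h^+=0$. The two block rows of this equation are
\begin{equation}\label{rows}
B^T\eta^+=-W\xi^--\xi^+,\qquad P_\beta\eta^-=B\xi^++R^{-1}B_S\xi^-,
\end{equation}
where $W=R(I-B_S^TB_P)$ and $\|W\|\le9R$. We estimate $\eta^-$ and $\eta^+$ separately. All sums below run over $0\le k<K$, with $K$ arbitrary.

From \eqref{rows} and \eqref{parts} we get
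\[
\|\eta^-\|_\beta^2=2(\eta^TB\xi)^-+(W\xi^-+\xi^+)^T\xi^-+R^{-1}(\eta^-)^TB_S\xi^- .
\]
Since $w\le R^2$, every vector $\eta$ satisfies $\|\eta\|\le R^{3/2}\|\eta\|_\beta$. By \eqref{equiv}, $|\eta_k^TB\xi_k|\lesssim R$, so the first term telescopes to $O(R)$. The sum of the second term is $O(R)$, because $\sum_k\|\xi_k\|^2\le\frac14$. The third term is at most $\frac12\|\eta^-\|_\beta^2+O(R)\|\xi^-\|^2$. Hence $\sum\|\eta^-\|_\beta^2\lesssim R$.

Next, $B_P^T\one=B_S^T\one=0$, so $o^T\cP=o^T\cS=0$. Therefore
\[
\one^TP_\beta\eta_k=o^T(\Sigma+\cP)h_k=o^T(\Sigma-\cS)z_k=o^TGz_k=0 .
\]
Let $q_k=B^\dagger P_\beta\eta_k$. By \eqref{pb} and Lemma \ref{poin}, $Bq_k=P_\beta\eta_k$ and $\|q_k\|\lesssim\sqrt R$, and likewise $\|q^+\|\lesssim\sqrt R\,\|\eta^+\|_\beta$. The matrix $B^\dagger B$ is an orthogonal projector, and $B_S$ is $B$ times a coordinate projector. So \eqref{rows} gives $\|q^-\|\le\|\xi^+\|+\|\xi^-\|$. Using \eqref{rows} and \eqref{parts} again,
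\[
\|\eta^+\|_\beta^2=(q^+)^TB^T\eta^+=-2(q^TW\xi)^-+(q^-)^TW\xi^+-(q^+)^T\xi^+ .
\]
Here $|q_k^TW\xi_k|\lesssim R$ by \eqref{equiv}, so the first term telescopes to $O(R)$. The sum of the second term is $O(R)$. The third term is at most $\frac12\|\eta^+\|_\beta^2+O(R)\|\xi^+\|^2$. Hence $\sum\|\eta^+\|_\beta^2\lesssim R$. Since $2\eta_k=\eta^+-\eta^-$, this proves \eqref{goal}.
\end{proof}

To go below $N/\sqrt w$ we give up \eqref{MS} and take $\omega=1$. The following lemma serves for both remaining examples.

\begin{lemma}\label{crit}
Let $\omega=1$, $P_\alpha=RI$ with $R\ge1$, and $B_S^T=B^T\Phi$ with $\Phi\in\mathbb{R}^{m\times m}$. Suppose that
\begin{align}
\|\Phi y\|_\beta&\lesssim\|y\|_\beta&&\text{for all } y,\label{A1}\\
\|B^T\Phi(I-\Phi)y\|&\lesssim R\|y\|_\beta&&\text{for all } y,\label{A2}\\
\|y\|_\beta^2+R^{-1}\|B^T\Phi y\|^2&\lesssim R\|B^Ty\|^2&&\text{for all } y\perp\one .\label{A3}
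\end{align}
Then $T_G\lesssim R$.
\end{lemma}
\begin{proof}
Let $z_0$ be as in \eqref{goal}, and put $D_k=\|\xi_k\|^2+\|d_k\|_G^2$. By \eqref{diss}, $\sum_kD_k\le1$. Write $z_k-h_k=[s_k;r_k]$ and $d_k=[d_k';d_k'']$. The second identity in \eqref{id} gives
\begin{equation}\label{sr}
R\|s_k\|^2+\|r_k\|_\beta^2=\|d_k\|_G^2\le D_k,\qquad Rs_k=Rd_k'+B^T\Phi d_k'' .
\end{equation}
Since $x_k=\xi_k+s_k$, the first identity in \eqref{id} reads
\begin{equation}\label{first}
Rs_k-\xi_k=B^T\left(y_k-(I-\Phi)r_k\right),\qquad Bx_k=(I-\Phi)^TBs_k-P_\beta r_k .
\end{equation}
Thus $B_Sx_k=(\Phi(I-\Phi))^TBs_k-\Phi^TP_\beta r_k$. The transposed forms of \eqref{A1} and \eqref{A2} give $\|B_Sx_k\|_{1/\beta}\lesssim R\|s_k\|+\|r_k\|_\beta$. By \eqref{sr} we conclude that
\begin{equation}\label{xk}
\|x_k\|^2\lesssim D_k,\qquad \|x_k\|_{G_1}^2\lesssim RD_k .
\end{equation}

It remains to estimate $y_k$. Put $p_k=(I-\Phi)r_k+\Phi d_k''$. By \eqref{sr} and \eqref{first},
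\begin{equation}\label{grad}
B^T(y_k-p_k)=R(x_k-x_{k+1})-\xi_k .
\end{equation}
We have $\Phi p_k=\Phi(I-\Phi)(r_k-d_k'')+\Phi d_k''$ and $\|d_k''\|_\beta^2+R^{-1}\|B^T\Phi d_k''\|^2\le D_k$. So \eqref{A1} and \eqref{A2} give $\|p_k\|_{G_2}^2\lesssim RD_k$.

Let $q_k=B^\dagger G_2y_k$. The left-hand side of \eqref{A3} is $\|y\|_{G_2}^2$, and $z_k$ is normalized. Hence Lemma \ref{poin} gives $Bq_k=G_2y_k$ and $\|q_k\|\lesssim\sqrt R\,\|y_k\|_{G_2}$. The third identity in \eqref{id} gives $G_2(y_{k+1}-y_k)=B\xi_k$, so $\|q_{k+1}-q_k\|\le\|\xi_k\|$. Multiplying \eqref{grad} by $q_k^T$ we obtain
\[
\|y_k\|_{G_2}^2=R\left(q_k^Tx_k-q_{k+1}^Tx_{k+1}\right)+R(q_{k+1}-q_k)^Tx_{k+1}+\left(y_k^TG_2p_k-q_k^T\xi_k\right).
\]
From $\|z_k\|_G\le1$ we get $\|x_k\|\le R^{-1/2}$ and $|q_k^Tx_k|\lesssim1$, so the first term telescopes to $O(R)$. By \eqref{xk}, the second term is $O(R)(D_k+D_{k+1})$. The third term is at most $\frac12\|y_k\|_{G_2}^2+O(R)D_k$. Therefore $\sum_k\|y_k\|_{G_2}^2\lesssim R$, which together with \eqref{xk} proves \eqref{goal}.
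\end{proof}

\begin{theorem}\label{overlap}
For every integer $1\le w\le N$ there are a pattern-preserving splitting of width at most $w$ and positive diagonal shifts such that the iteration with $\omega=1$ has
\[
T_G\lesssim \frac Nw+\left(\frac{N^2}{w}\right)^{2/5}.
\]
If $w\le N^{1/3}$, then $T_G\lesssim N/w$, and $P_\alpha$ and $P_\beta$ are multiples of the identity.
\end{theorem}
\begin{proof}
Let
\[
\ell=\lceil w/2\rceil,\qquad \delta=\min\left\{\ell,\left\lfloor(N^2/\ell)^{1/5}\right\rfloor\right\},\qquad R=\frac{N}{\sqrt{\ell\delta}} .
\]
Then $1\le\delta^2\le R\lesssim N/w+(N^2/w)^{2/5}$. Let $\Phi$ be the diagonal matrix whose entries on the $i$th grid column equal $\min\{1,\dist(i,2\ell\mathbb{Z})/\delta\}$, and put $B_S=\Phi B$. The rows of $B_S$ vanish on the grid columns $i\in2\ell\mathbb{Z}$, and those of $B_P$ vanish on the grid columns $i\in\ell+2\ell\mathbb{Z}$. So each component of either graph is contained in a subdivided strip of at most $2\ell-1\le w$ grid columns with pendant nodes attached. Hence the width is at most $w$.

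Let $Z$ be the union of the grid columns with $\dist(i,2\ell\mathbb{Z})\le\delta$, and set
\[
P_\alpha=RI,\qquad \beta_v=\begin{cases}1/(R\delta^2),&v\in Z,\\ R/N^2,&v\notin Z.\end{cases}
\]
We check the assumptions of Lemma \ref{crit}. Inequality \eqref{A1} holds because $\Phi$ is diagonal with entries in $[0,1]$. The matrix $\Phi(I-\Phi)$ vanishes outside $Z$, so
\[
\|B^T\Phi(I-\Phi)y\|^2\lesssim\sum_{v\in Z}y_v^2\le R\delta^2\|y\|_\beta^2\le R^2\|y\|_\beta^2,
\]
which is \eqref{A2}. Now let $y\perp\one$. Lemma \ref{poin} with $s=3\delta$ gives $\sum_{v\in Z}y_v^2\lesssim R^2\delta^2\|B^Ty\|^2$, and hence $\|y\|_\beta^2\lesssim R\|B^Ty\|^2$. The entries of $\Phi$ change by at most $1/\delta$ along an edge, and only along edges with both ends in $Z$. Therefore
\[
\|B^T\Phi y\|^2\lesssim\|B^Ty\|^2+\delta^{-2}\sum_{v\in Z}y_v^2\lesssim R^2\|B^Ty\|^2 .
\]
This proves \eqref{A3}, and so $T_G\lesssim R$. If $w\le N^{1/3}$, then $\delta=\ell$ and $Z$ is the whole grid. In this case $R=N/\ell$ and $P_\beta=(N\ell)^{-1}I$.
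\end{proof}

Theorems \ref{lower}, \ref{strips} and \ref{overlap} together give the following result.

\begin{corollary}\label{sharp}
Let $1\le w\le N/6$ be an integer. Let $T(N,w)$ be the minimum of $T_G$ over all real pattern-preserving splittings of width at most $w$, all positive diagonal shifts and all $0<\omega\le2$. Let $T_{\rm MS}(N,w)$ be the same minimum subject to \eqref{MS}.
\begin{enumerate}
\item We have $T_{\rm MS}(N,w)\asymp N/\sqrt w$, and this order is attained with $\omega=2$.
\item If $w\le N^{1/3}$, then $T(N,w)\asymp N/w$, and this order is attained with $\omega=1$. Consequently, $T_{\rm MS}(N,w)/T(N,w)\asymp\sqrt w$.
\end{enumerate}
\end{corollary}

For bounded width, Theorem \ref{lower} requires order $N$ steps from every pattern-preserving splitting. Our last example needs fewer, by placing a coarse level inside the splitting.

\begin{theorem}\label{fill}
There are a real splitting of width at most $3$, with nonzero entries allowed outside the pattern of $B$, and positive diagonal shifts such that the iteration with $\omega=1$ has $T_G\lesssim N^{3/4}$.
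\end{theorem}
\begin{proof}
Let $H=\lfloor\sqrt N\rfloor$. Divide $\{1,\dots,N\}$ into intervals of lengths between $H$ and $2H$, and divide the grid into the corresponding rectangular blocks. Colour the blocks with $0$ and $1$ like a chessboard, and let $\chi_v$ be the colour of the block of $v$. In each block choose a corner, called its hub, and let $c(v)$ be the hub of the block of $v$.

Each block consists of concentric rings. A ring induces a cycle or a grid with a side of at most two vertices, so it has treewidth at most $2$. Define $\phi_v\in\{0,1\}$ to be $\chi_v$ on the outer ring and to alternate from ring to ring. We put $B_S^T=B^T\Phi$, where
\[
(Jy)_v=y_{c(v)},\qquad \Phi=\diag(\phi_v)(I-J)+\diag(\chi_v)J .
\]
Thus $(\Phi y)_v=\phi_vy_v+(\chi_v-\phi_v)y_{c(v)}$. In the graph of $\Sigma+\cS$, an edge between two blocks is joined only to its one endpoint with $\phi_v=1$. An edge inside a block is joined at most to the hub and to its endpoints with $\phi_v=1$. So a component contains at most one hub. After that hub is deleted, what remains is contained in a disjoint union of subdivided rings with pendant or isolated nodes. Hence the treewidth is at most $3$. The same holds for $\Sigma+\cP$, because $I-\Phi$ has the same form with the two colours exchanged.

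Let $R=N^{3/4}$ and $P_\alpha=RI$. Let $\beta_v=H^2R/N^2$ at the hubs and $\beta_v=R/N^2$ elsewhere. Then
\[
\|y\|_\beta^2\asymp RN^{-2}\left(\|y\|^2+\|Jy\|^2\right).
\]
Since $J^2=J$, we get $\|Jy\|_\beta\lesssim\|y\|_\beta$, and \eqref{A1} follows. Inequality \eqref{A2} follows from \eqref{A1} and $\|y\|\le NR^{-1/2}\|y\|_\beta\le R\|y\|_\beta$.

Now let $y\perp\one$. A block has at most $4H^2$ vertices, and each is joined to the hub by a path of at most $4H$ edges inside the block. Hence
\[
\|y-Jy\|^2\le16H^3\|B^Ty\|^2\lesssim R^2\|B^Ty\|^2 .
\]
By Lemma \ref{poin}, it follows that $\|Jy\|^2\lesssim N^2\|B^Ty\|^2$ and $\|y\|_\beta^2\lesssim R\|B^Ty\|^2$. The vector $\diag(\chi_v)Jy$ is constant on each block, and at most $8H$ edges leave a block. So
\[
\|B^T\Phi y\|^2\lesssim\|y-Jy\|^2+H^{-1}\|Jy\|^2\lesssim R^2\|B^Ty\|^2 .
\]
This proves \eqref{A3}, and Lemma \ref{crit} completes the proof.
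\end{proof}

We finally comment on other measures of the error. Suppose that the entries of $\Sigma$, $\Sigma^{-1}$ and $B_S$ are bounded in modulus by a fixed power of $N$, as they are in the three examples. Then $|z|_G$, $|z|_E$ and $\|\cA z\|$ are each within a factor $N^{O(1)}$ of the Euclidean distance from $z$ to the null space of $\cA$. Also $\|h_k\|_\Sigma\le\|z_k\|_G$ by \eqref{half}. It follows that $T_E=O(T_G\log N)$, and that $O(T_G\log(N/\varepsilon))$ steps reduce the Euclidean residual to $\varepsilon<1$ times its initial value. Conversely, if $K$ steps halve the residual for every initial guess, then $T_G=O(K\log N)$. For such parameters the orders in Corollary \ref{sharp} therefore hold for the energy seminorm and for the residual as well, up to a factor $\log N$.

\section{Conclusion}

We have determined how fast the EPSS method can be on the singular grid problem, for real pattern-preserving splittings of width $w\le N/6$ and positive diagonal shifts. Under the semi-convergence condition of \cite{MS2}, the best iteration count $T_G$ is of order $N/\sqrt w$, and relaxation does not improve it. Without the condition, the best count is of order $N/w$ when $w\le N^{1/3}$, and a relaxed iteration attains it.

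Two cases without the condition remain open. For larger $w$ the best count lies between the orders $N/w$ and $(N^2/w)^{2/5}$. For the unrelaxed iteration it lies between the orders $N/w$ and $N/\sqrt w$. Our lower bounds concern the number of steps of the stationary iteration. They make no claim about its pseudo-spectral radius or about Krylov subspace acceleration.

\end{document}
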